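\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Resilient Leader Tracking in Unknown Broadcast Networks at the Optimal Connectivity With One Extra Scalar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resilient distributed observer is proposed for multi-agent systems whose leader has an unknown bounded input. Up to $f$ attacks are allowed, each being a corrupted link or a hijacked agent that broadcasts a false signal. The trust-confidence observer of Moghadam and Modares, which was claimed to tolerate such attacks at connectivity $2f+1$, is first shown to fail under one hijacked agent. A new observer is then designed with the same message size: one vector of the leader's dimension and one scalar. On a fixed digraph with noiseless, delay-free links and zero initial observer states, with probability one, every intact agent with $2f+1$ disjoint paths from the leader recovers the leader's state exactly at all positive times. No protocol can manage with fewer paths. The observer uses neither the graph, nor agent identifiers, nor $f$, nor the leader's model. Only the pinned agents need a bound on the leader's rate of change. Trust weights are computed in polynomial time from the disagreements between neighbors. Finally, for known $f$, error bounds under small link noise are proved for a modified estimate.
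\end{abstract}

\section{Introduction}

The word resilient comes from the Latin \emph{resilire}, to spring back. In a networked control system, it means that the intact agents complete their task although part of the network works against them. An agent that is also autonomous has to do this with little prior knowledge. Ideally, it needs no model of the leader, no map of the network and no estimate of the number of attackers.

Moghadam and Modares \cite{MM} posed this problem for a linear multi-agent system (MAS) with a non-autonomous leader of order $n$. Their design rests on a distributed observer in which each agent broadcasts $n+1$ numbers, an estimate and a confidence value. Their central result \cite[Theorem 3]{MM} asserts that the intact estimates converge to the leader's state under $f$ node or link attacks if the connectivity is $2f+1$. As shown below, that observer does not have this property. The question is whether any observer of this size does.

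Most resilient leader-follower protocols discard extreme values, following \cite{LeBlanc}, and therefore need graph robustness \cite{Mitra,Usevitch,Rezaee}. Gong, Li and Shu \cite{Gong} estimate a non-autonomous chain of integrators exactly in finite time on strongly $(2f+1)$-robust digraphs. Yuan and Ishii \cite{YI} give a tight graph condition for their $l$-hop protocols, which track first- and second-order leaders with bounded error. Their agents know $f$ and the topology within $l$ hops, and exchange one message per path. This line of work covers locally bounded attackers that may lie differently to each neighbor, a larger class than the one treated here. However, no amount of connectivity implies its graph conditions for a fixed $l$.

The threshold $2f+1$ itself goes back to Dolev \cite{Dolev}, whose protocol relays labeled paths. Linear iterations attain it for static data in broadcast networks \cite{SH,PBB}, but their decoders know the weight matrix and search over the sets of possible attackers. Random network codes need no knowledge of the topology \cite{Ho,Jaggi,KK} and have analog versions \cite{SM}. They deliver a fixed message in a block whose length grows with $f$, and do not follow a continuously moving state. To the author's knowledge, no existing observer tracks an active leader exactly at connectivity $2f+1$ on an unknown digraph with messages whose size is independent of the network and of $f$.

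This paper presents such an observer, for ideal links and for attacks that each inject one false signal. Every pinned agent multiplies the leader's state, written in homogeneous coordinates, by its own sinusoidal pilot. The other agents mix what they receive through rate limiters. The attacks then occupy a fixed subspace of dimension at most $f$ at each agent, and the agent learns the harmful part of this subspace from a space of skew-symmetric matrices. Random mixing and the view of attacks as low-rank errors are taken from \cite{SH,Ho,Jaggi,KK}, recovery by a ratio from \cite{Kempe}, and sliding-mode tracking from \cite{Cao}. The new elements are the scalar pilot, which replaces the packet header at no cost in delay, and the trust algorithm that decodes it without knowing $f$.

\section{Preliminary}

The followers $1,\dots,N$ are the nodes of a fixed digraph $\mathcal G$ without self-loops. The set of in-neighbors of $i$ is $\mathcal N_i$, and $d_i=|\mathcal N_i|$. The set of agents pinned to the leader is $\mathcal P$, and $p=|\mathcal P|$. For $i\notin\mathcal P$, the \textbf{connectivity} $\kappa_i$ is the largest number of directed paths from $\mathcal P$ to $i$ that pairwise share only $i$. By Menger's theorem, it is also the least size of a set of followers other than $i$ that meets all paths from $\mathcal P$ to $i$. For $i\in\mathcal P$, set $\kappa_i=\infty$.

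The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\vect$ stacks the columns of a matrix. The map $\sat$ clips to $[-1,1]$, and $\Sgn$ is the sign function with $\Sgn(0)=[-1,1]$. Both act entrywise. Also, $h(x)=x/\|x\|$ for $x\ne0$, and $h(0)$ is any vector of norm at most one. A solution of a differential inclusion is a locally absolutely continuous function that satisfies it almost everywhere.

\section{The Trust-Confidence Observer and Its Vulnerability to Attacks}

In this section, the attack model is stated and two negative results are given. The followers and the leader obey
\begin{equation}\label{mas}
\dot x_i=Ax_i+Bu_i+D\omega_i,\qquad \dot\zeta_0=A\zeta_0+Bv_0,
\end{equation}
where $x_i,\zeta_0\in\R^n$. As in \cite{MM}, $\omega_i$ is called a Type 1 attack. It does not enter the observer.

\begin{assumption}\label{as1}
The input $v_0$ is measurable and $\|v_0\|\le v_m$. The pinned agents measure $\zeta_0$ and know a number $L\ge\max\{1,\|A\|+\|B\|v_m\}$.
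\end{assumption}

\begin{assumption}\label{as2}
An intact agent broadcasts one real vector signal to all its out-neighbors and can tell its incoming links apart. Links have no delay and, except where a noise level $\delta$ is specified, no noise.
\end{assumption}

\begin{definition}\label{def1}
A \textbf{Type 2 attack} consists of a fixed set of links leaving one follower, and one measurable signal that is delivered on all these links in place of the true message. Different attacks use disjoint sets of links. A \textbf{hijacked} agent need not run the protocol, and all its outgoing links are attacked. The other agents are \textbf{intact}.
\end{definition}

Thus, a corrupted link is one attack, and so is a hijacked agent that broadcasts. An agent whose pinning link is corrupted counts as hijacked. The false signals may be unbounded and coordinated, and may be chosen with full knowledge of the network, including all random draws.

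The observer of \cite{MM} is
\begin{equation}\label{old}
\begin{aligned}
\dot r_i&=Ar_i+B\big(c_1F\eta_i+\rho h(F\eta_i)\big),\\
\eta_i&=\sum_{j\in\mathcal N_i}C_jT_{ij}a_{ij}(r_j-r_i)+a_{i0}(\zeta_0-r_i),
\end{aligned}
\end{equation}
with link weights $a_{ij}>0$ and pinning gains $a_{i0}\ge0$. The confidence $C_j$ and the trust $T_{ij}$ lie in $[0,1]$. The trust is at least the output of a stable first-order filter of unit static gain with input $\theta_i/(\theta_i+\|r_j-\bar r_i\|)$. Here, $\theta_i>0$ and $\bar r_i$ is the mean of the neighbors' estimates.

\begin{theorem}\label{th1}
Consider \eqref{old} with $n=1$, $A=0$, $B=1$, $\zeta_0\equiv0$, $F\ne0$, $c_1>0$ and $\rho\ge0$, on any graph. Suppose the only attack is that an agent $j$ with an out-neighbor is hijacked and broadcasts $r_j=C_j=1$. Then, the intact estimates do not all converge to $\zeta_0$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

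Hence, \cite[Theorem 3]{MM} fails even on complete graphs. The next result is the classical cut bound \cite{Dolev,SH}, adapted to \eqref{mas}. In it, a \emph{protocol} assigns to each agent a causal system driven by its incoming messages and, if it is pinned, by $\zeta_0$. Every finite interconnection of copies of these systems is assumed to have a solution on $[0,\infty)$.

\begin{theorem}\label{th2}
Let $B\ne0$, $v_m>0$ and $\kappa_i\le2f$. Then, no protocol gives the intact agent $i$ an estimate with $r_i-\zeta_0\to0$ for all leader trajectories and all families of at most $f$ Type 2 attacks. This holds for any message size, and even if the graph, $f$ and the dynamics are known.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\section{The Proposed Attack Mitigation Scheme}

In this section, an observer that meets the bound of Theorem \ref{th2} is designed. It is then combined with a local H$_\infty$ controller.

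\subsection{Overall structure}

In \eqref{old}, an agent judges its neighbors and then forwards its conclusion. Here, the two tasks are separated. An agent forwards a fixed mixture of everything it hears, false data included. It uses trust only to form its own estimate $r_i$, which is never transmitted.

\begin{problem}[Resilient Observer Problem]
Design one protocol, with messages in $\R^{n+1}$ and no knowledge of $\mathcal G$, $f$ or $(A,B)$ beyond Assumptions \ref{as1} and \ref{as2}, such that $r_i=\zeta_0$ at every intact agent $i$ for which fewer than $\kappa_i/2$ Type 2 attacks are present.
\end{problem}

\subsection{The distributed observer design}

Define
\begin{equation}\label{s}
\lambda=\sqrt{1+\|\zeta_0\|^2},\qquad s=\frac1\lambda\begin{bmatrix}1\\ \zeta_0\end{bmatrix}.
\end{equation}
Then, $\|s\|=1$ and $\|\dot s\|\le\|\dot\zeta_0\|/\lambda\le L$, even if $A$ is unstable. All random numbers below are drawn once, locally and independently.

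\subsubsection{Pilot value}
A pinned agent $j$ sets $r_j=\zeta_0$. It draws $\mu_j$ uniformly from $(1,2)$ and $\nu_j$ uniformly from $(0,1)$, and broadcasts
\begin{equation}\label{pin}
y_j=\min\{t,1\}\,g_j(t)\,s(t),\qquad g_j(t)=\frac{\mu_j+\sin\nu_jt}{8L}.
\end{equation}
Note that $g_j>0$, $y_j(0)=0$, $\|y_j\|\le3/8$ and $\|\dot y_j\|\le7/8$. Let $g\in\R^p$ be the vector of the pilots $g_j$.

An unpinned agent $i$ draws a weight $w_{ij}$ uniformly from $(0,1/d_i)$ for each $j\in\mathcal N_i$. With $\tilde y_{ij}$ the signal received on the link from $j$, it runs
\begin{equation}\label{relay}
\begin{gathered}
\dot z_{ij}\in\Sgn\big(\sat(\tilde y_{ij})-z_{ij}\big),\qquad z_{ij}(0)=0,\\
y_i=\sum_{j\in\mathcal N_i}w_{ij}z_{ij},
\end{gathered}
\end{equation}
and broadcasts $y_i\in\R^{n+1}$. The first entry of the message takes the place of the confidence value.

\subsubsection{Trust value}
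Let $Z_i\in\R^{d_i\times(n+1)}$ have the rows $z_{ij}^T$, and write its columns as $Z_i=[\psi\ b_1\ \cdots\ b_n]$. Define the skew-symmetric disagreement matrices
\begin{equation}\label{S}
S_q=\psi b_q^T-b_q\psi^T,\qquad q=1,\dots,n.
\end{equation}
The $(j,k)$ entry of $S_q$ vanishes when neighbors $j$ and $k$ report the same ratio for the $q$th coordinate of $\zeta_0$. The agent stores past disagreements in
\begin{equation}\label{M}
\dot M_i=-M_i+\sum_{q=1}^n\vect(S_q)\vect(S_q)^T,\quad M_i(0)=0.
\end{equation}
Algorithm 1 turns $M_i(t)$ and $Z_i(t)$ into a trust vector $T_i\in\R^{d_i}$ and the estimate $r_i$. Trust values may be negative, which lets false data cancel. The algorithm takes a number of exact arithmetic operations that is polynomial in $d_i$ and $n$.

\begin{algorithm}[!ht]
\caption{Trust and estimate of an unpinned agent $i$}
\begin{algorithmic}[1]
\State Reshape the columns of $M_i(t)$ into $d_i\times d_i$ matrices $S^k$
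\State $\Omega\gets0$
\While{$c^TS^kc'\ne0$ for some $k$ and $c,c'\in\ker\Omega$}
\State $\Omega\gets\Omega+xS^k$, with $x\in\{1,\dots,d_i\}$ raising the rank
\EndWhile
\State $\Pi\gets$ orthogonal projector onto $\big(\sum_kS^k\ker\Omega\big)^\perp$
\State $T_i\gets\Pi\psi/\|\Pi\psi\|^2$, or $0$ if $\Pi\psi=0$
\State $r_i(t)\gets[T_i^Tb_1\ \cdots\ T_i^Tb_n]^T$
\end{algorithmic}
\end{algorithm}

The loop is the usual greedy rank increase in a matrix space (see, e.g., \cite{BJP}). Here it acts as a linear analog of the majority vote of \cite{BM}, which discards disagreeing witnesses in pairs. The analysis uses the following lemmas, proved in Appendix B.

\begin{lemma}\label{l1}
Let $\dot z\in\Sgn(y-z)$ and $\dot z'\in\Sgn(y'-z')$ be scalar, with $z(0)=z'(0)=0$. If $|y-y'|\le\delta$ at all times, then $|z-z'|\le\delta$ at all times. In particular, $y$ determines $z$, $|y|\le1$ implies $|z|\le1$, and $z=y$ if $y$ is $1$-Lipschitz with $y(0)=0$.
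\end{lemma}

\begin{lemma}\label{l2}
Suppose there are at most $f$ Type 2 attacks, and each entry of each $\tilde y_{ij}$ carries additional noise of size at most $\delta\ge0$. Then, for each intact unpinned agent $i$,
\begin{equation}\label{chan}
Z_i=\min\{t,1\}H_i\,g\,s^T+G_iE(t)+\Delta_i(t),
\end{equation}
where $\|\Delta_i\|\le k_0\delta$. The nonnegative matrix $H_i\in\R^{d_i\times p}$ and the number $k_0$ depend only on the graph, the weights and $n$. The constant matrix $G_i\in\R^{d_i\times f}$ depends also on the attacked link sets, but not on the false signals.
\end{lemma}

\begin{lemma}\label{l3}
With probability one, the frequencies $\nu_j$ are distinct and the following hold for every unpinned $i$.
\begin{enumerate}
\item[(a)] $\rank H_i\ge\kappa_i$.
\item[(b)] If $c^TH_i\ne0$, then $c^TH_ig(t)$ has finitely many zeros in each bounded interval.
\item[(c)] If $\kappa_i\ge2f+1$, then $H_ig(t)\notin\im G_i$ for all $t$ and all placements of at most $f$ attacks.
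\end{enumerate}
\end{lemma}

\begin{theorem}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold, and let the intact agents run \eqref{pin}--\eqref{M} and Algorithm 1 on any digraph. With probability one, the draws have the following property. For every $f\ge0$, every family of at most $f$ Type 2 attacks and every leader trajectory, solutions exist on $[0,\infty)$, and every solution satisfies
\begin{equation}\label{exact}
r_i(t)=\zeta_0(t)\qquad\text{for all }t>0
\end{equation}
at every intact agent with $\kappa_i\ge2f+1$. At these agents, the loop of Algorithm 1 runs at most $f$ times. The messages and the states $z_{ij}$, $M_i$ of all intact agents are bounded independently of the attacks and the leader.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
By Theorems \ref{th2} and \ref{main}, one protocol gives every agent the largest tolerance that any protocol could give it, whatever the connectivity of the other agents. The proof uses the leader's dynamics only through $\|\dot s\|\le L$. It therefore covers any leader, linear or not, with $\|\dot\zeta_0\|\le L\sqrt{1+\|\zeta_0\|^2}$. There is no transient in \eqref{exact} because the trackers on unattacked links start in ideal sliding motion.
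\end{remark}

\begin{remark}
A hijacked agent that sends $k$ different signals counts as $k$ attacks. Some such restriction is necessary for agents that have no identifiers and do not know the graph. Let $i$ have $2k$ in-neighbors, each fed by its own pinned agent. Drive half of the pinned agents by one leader trajectory and the other half by another. Merging either half into one hijacked agent, which imitates all its members, leaves the inputs of $i$ unchanged. In both resulting graphs $\kappa_i=k+1$ and one agent is hijacked, but the leaders differ.
\end{remark}

\subsection{The resilient controller}

Since $r_i$ is exact, Type 1 attacks can be handled by a standard local design, with the discontinuous term of \cite{Li}. Let $Q,R>0$ and $\gamma>0$, and suppose that $P>0$ satisfies
\begin{equation}\label{are}
A^TP+PA+Q-PBR^{-1}B^TP+\gamma^{-2}PDD^TP\le0.
\end{equation}
With $K=R^{-1}B^TP$, set
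\begin{equation}\label{u}
u_i=-K(x_i-r_i)-v_mh\big(RK(x_i-r_i)\big).
\end{equation}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let an intact agent with $\kappa_i\ge2f+1$ apply \eqref{u}, and let $\varepsilon_i=x_i-\zeta_0$. Then, for all locally square-integrable $\omega_i$ and all $\alpha,t_1\ge0$,
\begin{multline*}
\int_0^{t_1}e^{-\alpha t}\varepsilon_i^T(Q+K^TRK)\varepsilon_i\,dt\\
\le\gamma^2\int_0^{t_1}e^{-\alpha t}\|\omega_i\|^2dt+\varepsilon_i(0)^TP\varepsilon_i(0).
\end{multline*}
If $\omega_i=0$, then $\varepsilon_i\to0$ exponentially.
\end{corollary}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
This is the bound the agent would have if it were pinned. Unlike the criterion in \cite{MM}, it weighs only the linear part of $u_i$, since exact tracking forces $Bu_i=Bv_0$. The controller needs $K$ and $v_m$. Learning $K$ from data is not addressed here.
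\end{remark}

\section{Resilient Estimation Over Noisy Links}

The rank tests of Algorithm 1 need exact data. In this section, it is shown that the same messages still determine the leader's state stably when all links are noisy. Agent $i$ is now assumed to know $f$ and $L$. It replaces Algorithm 1 by one of two fits, in which $\Pi$ ranges over the orthogonal projectors of rank $d_i-f$.

\emph{Fit A} keeps the messages \eqref{pin}--\eqref{relay}. At time $t$, it minimizes
\[
\max_{\tau\in[t-1,t]}\big\|\Pi Z_i(\tau)\big(I-\xi(\tau)\xi(\tau)^T\big)\big\|
\]
over $\Pi$ and the $L$-Lipschitz paths $\xi$ of unit vectors in $\R^{n+1}$.

\emph{Fit B} uses $k=2f+1$ copies of \eqref{pin}--\eqref{relay}, so that messages have $k(n+1)$ entries. The copies share the weights and have constant pilots $g_j=\mu_j/(8L)$, drawn independently for each copy. At time $t$, the fit minimizes
\[
\big\|\Pi\big[Z_i^1(I-\xi\xi^T)\ \cdots\ Z_i^k(I-\xi\xi^T)\big]\big\|
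\]
over $\Pi$ and the unit vectors $\xi=\xi(t)$.

Minimizers exist by compactness. Let $\vartheta=\|(I-\xi\xi^T)s\|$, the sine of the angle between $\xi$ and $s$. Whenever the first entry of $\xi(t)$ is nonzero, define $r_i(t)$ by making $[1\ r_i^T]^T$ parallel to $\xi(t)$.

\begin{theorem}\label{noise}
Let Assumptions \ref{as1} and \ref{as2} hold with noise level $\delta$ as in Lemma \ref{l2}. Let there be at most $f$ Type 2 attacks, and let $i$ be intact and unpinned with $\kappa_i\ge2f+1$. With probability one, there is a constant $C$, depending only on the graph, the draws, $n$, $f$ and $L$, such that for all $t\ge2$
\[
\vartheta(t)\le\begin{cases}C\delta^{1/(2p+1)}&\text{for Fit A},\\ C\delta&\text{for Fit B}.\end{cases}
\]
In both cases, $\|r_i-\zeta_0\|\le2\lambda^2\vartheta$ whenever $\lambda\vartheta\le1/2$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

\begin{remark}
The bounds do not depend on the size of the false signals. However, $C$ may grow rapidly with the network, and no complexity bound is claimed for the two fits.
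\end{remark}

\section{An Analytical Example}

In this section, a family of graphs separates Theorem \ref{main} from the robustness-based results. Fix $f,l\ge1$. Place $2l(f+1)(2f+1)$ unpinned agents on a ring, and link each in both directions to the $f+1$ nearest agents on either side. Add $2f+1$ pinned agents, each feeding one ring agent, at equally spaced positions.

The ring is a Harary graph and is $(2f+2)$-connected. Thus, $\kappa_i=2f+1$ for every ring agent, and all intact agents recover $\zeta_0$ under any $f$ Type 2 attacks. Since $d_i\le2f+3$, the memory and the computation of an agent do not depend on $l$.

On the other hand, no ring agent is within $l$ hops of two pinned agents. The graph is therefore not even strongly $2$-robust with respect to $\mathcal P$. It also violates the $l$-hop condition of \cite{YI}, which requires some ring agent to have $f+1$ disjoint paths of at most $l$ hops from outside the ring. Note that one hijacked pinned agent contaminates every message on the ring, because all weights are positive. The agents succeed by canceling the false data, although none of their ring neighbors sends a clean signal.

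\section{Conclusion}

An observer with messages of $n+1$ numbers is shown to recover an active leader exactly on an unknown digraph with ideal links, whenever the number of corrupted links and hijacked broadcasters is less than half of the agent's connectivity. This establishes, with a different observer, the resilience claimed in \cite{MM}. It also replaces asymptotic convergence by equality and removes the leader's model and the graph-dependent gains from the observer. Link delays, and noise gains that scale well with the network, remain open.

\appendices

\section{Proofs of Theorems \ref{th1} and \ref{th2}}

\emph{Theorem \ref{th1}.} Suppose all intact estimates tend to zero, and let $i$ be an out-neighbor of $j$. Then, $\bar r_i\to1/d_i$, so $\liminf T_{ij}\ge\theta_i/(\theta_i+1)$. All terms of $\eta_i$ other than that of $j$ tend to zero. Hence,
\[
\liminf\eta_i\ge a_{ij}\theta_i/(\theta_i+1)>0.
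\]
For large $t$, $\dot r_i$ has the sign of $F$ and $|\dot r_i|\ge c_1|F|\eta_i$. This contradicts $r_i\to0$.

\emph{Theorem \ref{th2}.} Let $\zeta^1\equiv0$, and let $\zeta^2$ be generated by a constant admissible input $v$ with $Bv\ne0$. Then, $\zeta^2\not\to0$, since otherwise $\dot\zeta^2\to Bv$.

By Menger's theorem, there are disjoint sets $X_1,X_2$ of at most $f$ followers each, not containing $i$, whose union $X$ meets all paths from $\mathcal P$ to $i$. Let $\mathcal D$ be the set of agents with a path to $i$ that avoids $X$. It contains $i$ and no pinned agent, and its in-neighbors lie in $\mathcal D\cup X$. Let $\mathcal O$ be the set of followers outside $\mathcal D\cup X$.

Form a network from one copy of $\mathcal D$ and two sides. Side $k$ is a copy of $X_k\cup\mathcal O$ whose pinned agents measure $\zeta^k$. Each agent listens to the unique copy of an in-neighbor in $\mathcal D\cup X$, and to the copy on its own side of an in-neighbor in $\mathcal O$. If the protocol is randomized, give the two copies of an agent the same draws.

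Take a solution of this network. Restricted to $\mathcal D$ and side $k$, it is an execution on $\mathcal G$ with leader $\zeta^k$, in which the agents of $X_{3-k}$ are hijacked and broadcast their messages from the other side. The estimate $r_i$ is the same in both executions, so it cannot track both leaders.

\section{Proofs of Lemmas \ref{l1}--\ref{l3}}

\emph{Lemma \ref{l1}.} If $z-z'>\delta$, then $y-z<y'-z'$. Since $\Sgn$ is monotone, $\dot z\le\dot z'$ at almost all such times. Hence, $\max\{z-z'-\delta,0\}$ is nonincreasing and stays zero. Exchanging $z$ and $z'$ gives the bound. Uniqueness is the case $\delta=0$, and $|z|\le1$ follows by taking $y'=z'=0$. If $y$ is $1$-Lipschitz and $y(0)=0$, then $z=y$ is a solution, and so it is the only one.

\emph{Lemma \ref{l2}.} For a hijacked agent $j$, let $y_j$ denote the message that an intact agent in its place would compute, using the true $\zeta_0$ if it is pinned. No agent receives this message. Now the entries of every $y_j$ start at zero, lie in $[-1,1]$ and are $1$-Lipschitz, because $\sum_kw_{jk}<1$.

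By Lemma \ref{l1}, and since $\sat$ is nonexpansive, $z_{ij}$ is entrywise within $\delta$ of $y_j$ on an unattacked link. Consider the $m$th attack, on links leaving $j_m$. Let $\hat z_m$ be the response of the tracker in \eqref{relay} to its noise-free false signal. On every link of this attack, $z_{ij_m}$ is entrywise within $\delta$ of the same signal $\hat z_m$. Let $E$ have the rows $(\hat z_m-y_{j_m})^T$, padded with zero rows to $f$ rows, and let $Y$ have the rows $y_j^T$. Then, for every unpinned $i$,
\begin{equation}\label{Zi}
Z_i=J_iY+\chi_iE+\Theta_i.
\end{equation}
Here, $J_i$ selects the rows in $\mathcal N_i$, the zero-one matrix $\chi_i$ records which attack holds which incoming link, and the entries of $\Theta_i$ have size at most $\delta$.

Let $W=[w_{ij}]$, with zero rows at the pinned agents, and let $\bar w<1$ be its largest row sum. Let $J\in\R^{N\times p}$ consist of the columns of $I_N$ indexed by $\mathcal P$. Multiplying \eqref{Zi} by the weights and using \eqref{pin} gives
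\[
Y=WY+\min\{t,1\}Jgs^T+\Gamma E+\Theta,
\]
where $\Gamma$ is constant and the entries of $\Theta$ have size at most $\bar w\delta$. The matrix $\Phi=(I-W)^{-1}=\sum_{k\ge0}W^k$ is nonnegative, with row sums at most $1/(1-\bar w)$. Solving for $Y$ yields \eqref{chan} with
\[
H_i=J_i\Phi J,\quad G_i=J_i\Phi\Gamma+\chi_i,\quad\Delta_i=J_i\Phi\Theta+\Theta_i.
\]
The entries of $\Delta_i$ have size at most $\delta/(1-\bar w)$, so one can take $k_0=\sqrt{d_i(n+1)}/(1-\bar w)$.

\emph{Lemma \ref{l3}.} Part (a) is the usual generic rank argument \cite{Ho,SH}. Take $\kappa_i$ paths from $\mathcal P$ to $i$ that share only $i$, shortened so that only their first nodes are pinned, and delete $i$ from them. Consider the minor of $J_i\operatorname{adj}(I-W)J$ indexed by their last and first nodes. It is a polynomial in the weights. Set the weights to one on these paths and to zero elsewhere. Then, $W$ is nilpotent, $\det(I-W)=1$, and the submatrix is a permutation matrix. The polynomial is thus not identically zero, and it is nonzero almost surely.

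For (b), the frequencies are almost surely distinct and positive, so the $g_j$ are linearly independent. Hence, $c^TH_ig$ is a nonzero analytic function on $\R$.

For (c), first let $f=0$. Then, $H_i$ is nonnegative and nonzero, and $g$ is positive, so $H_ig(t)\ne0$. Now let $f\ge1$. Fix the frequencies, weights satisfying (a), and the attacked link sets. Let $\bar H$ be $H_i$ followed by the orthogonal projection onto $(\im G_i)^\perp$. Its rank is at least $f+1\ge2$. If $H_ig(t)\in\im G_i$ for some $t$, then $\bar H\mu$ lies on the curve
\[
\big\{-\bar H[\sin\nu_jt]_{j\in\mathcal P}:t\in\R\big\}.
\]
This smooth curve has measure zero in $\im\bar H$, while $\bar H\mu$ has a density on $\im\bar H$. The event therefore has probability zero. There are finitely many choices of $i$, $f$ and the link sets, which completes the proof.

\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

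The joint inclusion for the $z_{ij}$ is bounded, measurable in $t$ and upper semicontinuous in the state, with nonempty compact convex values. It therefore has solutions on $[0,\infty)$ \cite{Filippov}. Lemma \ref{l1} bounds the $z_{ij}$ and the messages, and \eqref{M} then bounds $M_i$.

Fix draws satisfying Lemma \ref{l3}, a solution, a time $t>0$ and an intact agent with $\kappa_i\ge2f+1$. The claim is immediate if the agent is pinned, so assume it is not, and drop the index $i$. By \eqref{chan} with $\delta=0$,
\begin{equation}\label{psi}
\psi-\varphi Hg\in\im G,\qquad e_q:=b_q-\zeta_{0,q}\psi\in\im G
\end{equation}
at all times, where $\varphi(\tau)=\min\{\tau,1\}/\lambda(\tau)$ is positive for $\tau>0$. Define
\[
\mathcal U=\spn\{e_q(\tau):0\le\tau\le t,\ 1\le q\le n\}\subseteq\im G.
\]
It will be shown that $\Pi$ projects onto $\mathcal U^\perp$.

\emph{Step 1: the matrix space.} By \eqref{M} and continuity, a vector is in $\ker M(t)$ if and only if it is orthogonal to all $\vect S_q(\tau)$ with $\tau\le t$. Hence, the $S^k$ span
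\[
\mathcal S=\spn\{S_q(\tau):0\le\tau\le t,\ 1\le q\le n\}.
\]
Since $S_q=\psi e_q^T-e_q\psi^T$, one has
\begin{equation}\label{key}
S_q(\tau)c=-\big(c^T\psi(\tau)\big)e_q(\tau)\quad\text{for }c\in\mathcal U^\perp,\ \tau\le t.
\end{equation}
Every $\Omega\in\mathcal S$ thus maps $\mathcal U^\perp$ into $\mathcal U$. Consequently,
\begin{equation}\label{2f}
\im\Omega\subseteq\mathcal W_\Omega:=\im G+\Omega\,\mathcal U,\qquad\dim\mathcal W_\Omega\le2f.
\end{equation}

\emph{Step 2: the loop.} Let $\Omega\in\mathcal S$, and suppose $c^TS^kc'\ne0$ with $c,c'\in\ker\Omega$. Let the columns of $X$ be an orthonormal basis of $\im\Omega$. As $\Omega$ is skew-symmetric, $\ker\Omega=(\im\Omega)^\perp$ and $X^T\Omega X$ is invertible. With the empty determinant equal to one,
\begin{multline*}
\det\big([X\ c]^T(\Omega+xS^k)[X\ c']\big)\\
=x\,(c^TS^kc')\det(X^T\Omega X)+O(x^2).
\end{multline*}
This is a nonzero polynomial of degree at most $d$ that vanishes at $x=0$. It is therefore nonzero at some $x\in\{1,\dots,d\}$, and for this $x$ the rank increases. Skew-symmetric matrices have even rank, so the increase is at least two. By \eqref{2f}, the loop ends after at most $f$ passes.

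\emph{Step 3: the learned subspace.} Let $\Omega$ be the final matrix. Since $\rank H\ge2f+1>\dim\mathcal W_\Omega$, there is $c\perp\mathcal W_\Omega$ with $c^TH\ne0$. This vector lies in $\ker\Omega$ and is orthogonal to $\im G$, hence to $\mathcal U$. By \eqref{psi}, $c^T\psi=\varphi\,c^THg$. By Lemma \ref{l3}(b), this function has finitely many zeros in $[0,t]$.

Now \eqref{key} shows that the subspace $\mathcal Sc$ is contained in $\mathcal U$ and contains $e_q(\tau)$ for all but finitely many $\tau\in[0,t]$. By continuity of $e_q$, it contains them all. Hence, $\mathcal Sc=\mathcal U$.

Because the loop has ended, every $c'\in\ker\Omega$ is orthogonal to $\mathcal Sc$. Thus, $\ker\Omega\subseteq\mathcal U^\perp$, and \eqref{key} gives
\[
\mathcal U=\mathcal Sc\subseteq\sum_kS^k\ker\Omega\subseteq\mathcal U.
\]
Therefore, $\Pi$ is the orthogonal projector onto $\mathcal U^\perp$.

\emph{Step 4: the estimate.} By \eqref{psi} and Lemma \ref{l3}(c), $\psi(t)\notin\im G$, so $\Pi\psi(t)\ne0$. The trust vector satisfies $T^T\psi(t)=1$ and $T^Te_q(t)=0$. Hence, $T^Tb_q(t)=\zeta_{0,q}(t)$ for every $q$, which is \eqref{exact}.

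\emph{Corollary \ref{cor}.} By \eqref{exact}, $x_i-r_i=\varepsilon_i$ for $t>0$. Let $V=\varepsilon_i^TP\varepsilon_i$. Since $RK=B^TP$, the discontinuous term and $v_0$ together contribute
\[
-2v_m\|B^TP\varepsilon_i\|-2\varepsilon_i^TPBv_0\le0
\]
to $\dot V$. Using \eqref{are} and
\[
2\varepsilon_i^TPD\omega_i\le\gamma^{-2}\|D^TP\varepsilon_i\|^2+\gamma^2\|\omega_i\|^2,
\]
one obtains
\[
\dot V\le-\varepsilon_i^T(Q+K^TRK)\varepsilon_i+\gamma^2\|\omega_i\|^2.
\]
Both claims follow, because $\frac{d}{dt}(e^{-\alpha t}V)\le e^{-\alpha t}\dot V$ and $Q>0$.

\section{Proof of Theorem \ref{noise}}

Fix draws satisfying Lemma \ref{l3} and drop the index $i$.

\emph{Fit A.} First, there is $k_1>0$ such that
\begin{equation}\label{turan}
\max_{\tau\in[t-\ell,t]}|\beta^Tg(\tau)|\ge k_1\ell^{2p}\|\beta\|
\end{equation}
for all $t$, $\beta\in\R^p$ and $0<\ell\le1$. Indeed, $\tau\mapsto\beta^Tg(t-\tau)$ lies in the space $\mathcal F$ with basis $1,\cos\nu_j\tau,\sin\nu_j\tau$, and its coefficient vector has norm at least $\|\beta\|/(8L)$. The space $\mathcal F$ is the solution space of a linear differential equation of order $2p+1$. Hence, the Taylor coefficients at zero of orders $0,\dots,2p$ define an equivalent norm on it.

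For $\phi\in\mathcal F$ of unit norm, the degree-$2p$ Taylor polynomial of $x\mapsto\phi(\ell x)$ thus has coefficient norm at least a constant times $\ell^{2p}$. By equivalence of norms, the same is true of its maximum modulus on $[0,1]$. The remainder is uniformly $O(\ell^{2p+1})$. This proves \eqref{turan} for small $\ell$. Monotonicity in $\ell$ extends it to $(0,1]$ with a smaller $k_1$.

Next, take $\xi=s$ and a projector onto a $(d-f)$-dimensional subspace of $(\im G)^\perp$. By \eqref{chan}, this pair has cost at most $k_0\delta$, and so does any minimizer $(\Pi,\xi)$. Let $\sigma>0$ be the $(2f+1)$th largest singular value of $H$. Both $\im\Pi$ and $(\im G)^\perp$ have codimension at most $f$. They therefore share a unit vector $c$ with the span of the first $2f+1$ left singular vectors of $H$, and $\|H^Tc\|\ge\sigma$. Multiplying \eqref{chan} by $c^T$ on the left and by $I-\xi\xi^T$ on the right gives
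\begin{equation}\label{small}
|c^THg(\tau)|\,\vartheta(\tau)\le2k_0\delta,\qquad\tau\in[t-1,t],
\end{equation}
where $\vartheta(\tau)$ is evaluated along this minimizer.

The sine $\vartheta$ is symmetric in the unit vectors $s$ and $\xi$ and is $1$-Lipschitz in each, so it is $2L$-Lipschitz in $\tau$. If $\vartheta(t)>0$, set $\ell=\vartheta(t)/(4L)$. Then, $\vartheta\ge\vartheta(t)/2$ on $[t-\ell,t]$, and \eqref{turan}--\eqref{small} yield
\[
k_1\sigma(4L)^{-2p}\,\vartheta(t)^{2p+1}\le4k_0\delta.
\]

\emph{Fit B.} Lemma \ref{l2} applies to each copy with the same $H$ and $G$. Let the columns of $\Lambda\in\R^{p\times k}$ be the pilot vectors. Since $\rank H\ge k$, some $k\times k$ minor of $H\Lambda$ is a nonzero polynomial in $\Lambda$. The $k$th singular value $\sigma$ of $H\Lambda$ is therefore positive almost surely. As above, the minimal cost is at most $\sqrt k\,k_0\delta$, and there is a unit vector $c\in\im\Pi\cap(\im G)^\perp$ with $\|c^TH\Lambda\|\ge\sigma$. Multiplying the fitted matrix by $c^T$ gives $\sigma\vartheta(t)\le2\sqrt k\,k_0\delta$.

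\emph{The estimate.} Write $(I-\xi\xi^T)s=[o_0\ o^T]^T$, a vector of norm $\vartheta$. If $\lambda\vartheta\le1/2$, then
\[
\lambda(\xi^Ts)\,\xi=\begin{bmatrix}1-\lambda o_0\\ \zeta_0-\lambda o\end{bmatrix}
\]
has first entry at least $1/2$. Hence,
\[
r_i-\zeta_0=\frac{\lambda(o_0\zeta_0-o)}{1-\lambda o_0}.
\]
The Cauchy--Schwarz inequality gives $\|o_0\zeta_0-o\|\le\lambda\vartheta$, and the bound follows.

\end{document}
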